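# How fast may the regularization vanish when learning from dependent observations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steinwart, Hush and Scovel showed that a support vector machine (SVM) is consistent for some regularization sequence whenever the data satisfy a law of large numbers, and they gave sufficient conditions on this sequence under polynomial $\alpha$-mixing. We prove a quantitative form of their theorem and show that its exponents are optimal. The critical exponent is determined explicitly in terms of the mixing rate, the growth of the loss, the moments of the noise and the dimension of the kernel. Every smaller exponent is also attained by a strongly consistent SVM.

## 1 Introduction

Support vector machines are routinely trained on observations that are neither independent nor identically distributed. Steinwart, Hush and Scovel [1] justified this by proving that every process with a law of large numbers for events admits a sequence $(\lambda_n)$ for which the SVM is consistent. That theorem does not say which sequences work. If the pairwise $\alpha$-mixing coefficients are of order $n^{-\alpha}$ on average, they also gave explicit conditions. For the hinge loss and $\lambda_n=n^{-\gamma}$ the condition is $\gamma<\alpha/2$, and for the squared hinge loss it is $\gamma<\alpha/4$.

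These conditions come from a stability argument, which needs the empirical and the population solution to be close in the kernel norm. We show that the SVM can be consistent even when the bound on this distance diverges, and we determine how fast it may diverge. Our main result is an oracle inequality whose only assumption on the dependence is a bound on the expected error of finitely many empirical frequencies. It implies the existence theorem of [1] for bounded kernels. Under the mixing assumption of [1] it gives the following upper limits for $\gamma$.

| Loss | Limit in [1] | Any bounded kernel | Kernel of dimension $d$ |
|---|---|---|---|
| Lipschitz, e.g. hinge | $\frac\alpha2$ | $\frac\alpha2$ | $\frac\alpha2+\frac{\alpha}{\max\{2,d\}}$ |
| Squared hinge | $\frac\alpha4$ | $\frac\alpha3$ | $\frac\alpha3+\frac{2\alpha}{3\max\{4,d\}}$ |
| Least squares, $q\ge2$ moments | $\frac\alpha4(1-\frac2q)$ | $\frac\alpha2$ | $\frac\alpha2$ |

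The last column covers Gaussian kernels on all of $\mathbb R^d$. Stationary counterexamples show that no entry in the last two columns can be increased for the respective class of kernels. In the one case where the exponent of [1] is already optimal, we weaken the condition $\lambda_n^2n^\alpha\to\infty$ to $\lambda_n^2n^\alpha(\log n)^4\to\infty$, and show that $4$ cannot be replaced by any number above $5$.

Later work has mostly gone in other directions. Massiani, Trimpe and Solowjow [2] extended the existence theorem, for continuously differentiable losses, to processes whose empirical measures converge weakly. Their result is not quantitative. The fast rates in [3, 4] rest on Bernstein-type inequalities, which are available for instance under geometric mixing. The bounds in [5, 6] use $\beta$-, $\varphi$- or $\rho$-mixing. For least squares, integral operator methods give rates under mixing [7, 8], and for independent data Köhler [9] relaxed the conditions for distance-based losses. We know of no earlier determination of the admissible exponents under the pairwise assumptions of [1].

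Section 2 contains the oracle inequality and its consequences for processes with a law of large numbers. Section 3 treats mixing processes and optimality. All proofs are in Section 4.

## 2 Consistency under a Quantitative Law of Large Numbers

We describe the processes in Subsection 2.1 and the losses and kernels in Subsection 2.2. The results follow in Subsection 2.3.

### 2.1 The Speed of a Law of Large Numbers

Let $X$ be a measurable space, $Y\subset\mathbb R$ be closed and $Z:=X\times Y$. Let $\mathcal Z=(Z_i)_{i\ge1}$ be a $Z$-valued process on $(\Omega,\mathcal A,\mu)$. We write $\mathbb E$ for the expectation under $\mu$ and $Pg:=\int g\,dP$. Put
$$Q_n:=\frac1n\sum_{i=1}^n\delta_{Z_i},\qquad P_n:=\mathbb EQ_n .$$
Following [1], $\mathcal Z$ satisfies the weak law of large numbers for events (WLLNE) with asymptotic mean $P$ if $Q_n(B)\to P(B)$ in probability for every measurable $B$. The strong law (SLLNE) asks for almost sure convergence.

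**Definition 2.1.** The process satisfies the *WLLNE with speed $(\delta_n)$* if $0<\delta_n\to0$ and
$$\sup_B\ \mathbb E\,|Q_n(B)-P(B)|=O(\delta_n).$$

The supremum is outside the expectation, so no uniform convergence is assumed.

### 2.2 Loss Functions and Kernels

A loss is a measurable map $L:Z\times\mathbb R\to[0,\infty)$, here always convex in its last argument. The risk is $\mathcal R_P(f):=\int L(z,f(x))\,dP(z)$, where $z=(x,y)$, and $\mathcal R_P^*$ is its infimum over all measurable $f$.

Throughout, $H$ is the separable reproducing kernel Hilbert space (RKHS) of a bounded measurable kernel with canonical feature map $\Phi$. After rescaling we assume $\|\Phi(x)\|\le1$. The SVM solution is
$$f_{P,\lambda}:=\arg\min_{f\in H}\ \lambda\|f\|^2+\mathcal R_P(f).$$
We call $H$ *$(L,P)$-rich* if $\inf_H\mathcal R_P=\mathcal R_P^*$. The $(\lambda_n)$-SVM is *consistent* if $\mathcal R_P(f_{Q_n,\lambda_n})\to\mathcal R_P^*$ in probability, and *strongly consistent* if this holds almost surely.

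**Definition 2.2.** Let $p\in[1,\infty)$. The loss is *$p$-regular* with constant $K\geq1$ if
$$A(z,t):=(1+L(z,t))^{1/p}$$
is $K$-Lipschitz in $t$ for every $z$. We then put $b(z):=A(z,0)$.

Lipschitz losses are $1$-regular, and their $p$-th powers are $p$-regular. A convex distance-based loss $\psi(y-t)$ of upper and lower growth type $p$ in the sense of [1] is also $p$-regular, since
$$|\psi'(s)|\lesssim(1+|s|)^{p-1}\lesssim(1+\psi(s))^{1-1/p}.$$
For such a loss $b(z)\asymp1+|y|$.

**Definition 2.3.** Let $d\in(0,\infty)$. The space $H$ has *dimension at most $d$*, with constant $K\ge1$, if for every $J\ge1$ there are countable measurable partitions $\mathcal A_1,\dots,\mathcal A_J$ of $X$ with the following property. For every $f$ in the unit ball of $H$ there are functions $f_0=0,f_1,\dots,f_J$ such that, for $1\le j\le J$, both $f_{j-1}$ and $f_j$ are constant on the cells of $\mathcal A_j$, and
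$$\|f-f_j\|_\infty\le K2^{-j},\qquad\sum_{E\in\mathcal A_j}|f_j(E)-f_{j-1}(E)|^2\le K^22^{j(d-2)} .$$
By convention, every $H$ has dimension at most $\infty$.

**Lemma 2.4.** *The space $H$ has dimension at most $d$ in each of the following cases:*

1. *for all $t\in(0,1]$, the set $\Phi(X)$ can be covered by $O(t^{-d})$ balls of radius $t$;*
2. *$H$ is the RKHS of a Gaussian kernel on $\mathbb R^d$.*

### 2.3 An Oracle Inequality and Consistency of SVMs

For $p\in[1,\infty)$, $q\in[p,\infty]$ and $d\in(0,\infty]$ put $\kappa:=\min\{1/p,2/d\}$ and
$$\rho(\delta,\lambda):=\frac\delta\lambda\bigl(\lambda^{-1/2}+\delta^{-1/q}\bigr)^{p-1},\qquad
\omega(\delta):=\begin{cases}\delta^\kappa\log^2(1/\delta)&\text{if }d<\infty,\\ \log^{-2}(1/\delta)&\text{if }d=\infty.\end{cases}$$
The quantity $\rho$ bounds the order of the distance in $H$ between the empirical and the population solution. The next theorem says that the loss in risk is smaller than $\rho$ by the factor $\omega$.

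**Theorem 2.5.** *Let $L$ be $p$-regular and let $H$ have dimension at most $d$, both with constant $K$. Let $q\in[p,\infty]$. There is a constant $C=C(p,q,d,K)$ with the following property.*

*Suppose that $\|b\|_{L_q(P)}\le K$, and that $\lambda>0$, $\delta\in(0,1/3]$ and $\tau\ge1$ satisfy $C\tau^2\rho(\delta,\lambda)\omega(\delta)\le1$. Then there is a finite algebra $\mathcal G$ of measurable subsets of $Z$ such that the empirical measure $Q$ of any random sample, possibly of random size, with $\|b\|_{L_q(\mathbb EQ)}\le K$ and*
$$\max_{B\in\mathcal G}\ \mathbb E|Q(B)-P(B)|\le\delta\tag{1}$$
*satisfies, with probability at least $1-C/\tau$,*
$$\lambda\|f_{Q,\lambda}\|^2+\mathcal R_P(f_{Q,\lambda})\le\inf_{f\in H}\bigl(\lambda\|f\|^2+\mathcal R_P(f)\bigr)+C\tau^2\rho(\delta,\lambda)\,\omega(\delta).\tag{2}$$

*The statement also holds for every locally Lipschitz loss with $L(\cdot,0)\le c_0$. In this case there is no moment condition, $C$ depends also on $c_0$, one takes $p=1$ in $\omega$, and $\rho$ is replaced by*
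$$\tilde\rho(\delta,\lambda):=\frac\delta\lambda\max\{1,|L|_{B_\lambda,1}\}^2 .$$
*Here $B_\lambda:=\sup_x\|\Phi(x)\|\,(c_0/\lambda)^{1/2}$, and $|L|_{a,1}$ is the supremum over $z$ of the Lipschitz constants of $L(z,\cdot)$ on $[-a,a]$.*

Since $\mathcal G$ is finite, every process with the WLLNE eventually satisfies (1). For bounded kernels, the weak and the strong assertion of [1, Theorem 2.20] therefore follow, on arbitrary measurable spaces. We give the short deduction in Subsection 4.2. If the speed is known, the sequence becomes explicit.

**Theorem 2.6.** *Let $\mathcal Z$ satisfy the WLLNE with speed $(\delta_n)$ and asymptotic mean $P$. Let $L$ be $p$-regular with $\sup_i\|b(Z_i)\|_{L_q(\mu)}<\infty$ for some $q\in[p,\infty]$. Let $H$ be $(L,P)$-rich and of dimension at most $d$. Then the $(\lambda_n)$-SVM is consistent whenever*
$$\lambda_n\to0\qquad\text{and}\qquad\rho(\delta_n,\lambda_n)\,\omega(\delta_n)\to0 .\tag{3}$$
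*For locally Lipschitz losses with bounded $L(\cdot,0)$ the same holds with $\tilde\rho$ and $p=1$.*

The least squares loss behaves better than a general $2$-regular loss, because one can compare covariance operators, as in the integral operator method [7, 8].

**Proposition 2.7.** *For $L(y,t)=(y-t)^2$ and any $q\ge2$ and $d\le\infty$, condition (3) in Theorem 2.6 can be replaced by $\lambda_n\to0$ and $\delta_n/\lambda_n\to0$.*

## 3 Optimal Regularization for Mixing Processes

We first apply the oracle inequality to mixing processes and then show that the resulting exponents cannot be improved.

### 3.1 Consistency of SVMs under Pairwise Mixing

Let
$$\alpha(i,j):=\sup_{B,B'}\bigl|\operatorname{Cov}(\mathbf 1_B(Z_i),\mathbf 1_{B'}(Z_j))\bigr|.$$
For an exponent $\alpha\in(0,1]$ we consider the conditions
$$\sup_B|P_n(B)-P(B)|=O(n^{-\alpha/2}),\tag{4}$$
$$\frac1{n^2}\sum_{i=1}^n\sum_{j=1}^{i-1}\alpha(i,j)=O(n^{-\alpha}).\tag{5}$$
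These are the assumptions on the process in [1, Theorem 3.3], except that the faster rate $n^{-\alpha}$ is required there in (4). Define
$$\gamma^*:=\alpha\,\min\Bigl\{\frac{1+\kappa}{p+1},\ \frac12\Bigl(1+\kappa-\frac{p-1}q\Bigr)\Bigr\}.$$

**Theorem 3.1.** *Assume (4) and (5), and let $L$, $H$ and the moments be as in Theorem 2.6.*

1. *The conclusions of Theorem 2.6 and Proposition 2.7 hold with $\delta_n=n^{-\alpha/2}$. In particular, for $p$-regular losses, $\lambda_n=n^{-\gamma}$ gives a consistent SVM whenever $0<\gamma<\gamma^*$.*
2. *For $p$-regular losses and $0<\gamma<\gamma^*$, the sequence $\lambda_n=2^{-\gamma\lfloor\log_2n\rfloor}$ gives a strongly consistent SVM.*
3. *In part 1, condition (4) may be replaced by $|P_n(B)-P(B)|\le\varepsilon_nP(B)$ for all $B$, where $\varepsilon_n\to0$ at any rate.*

In our notation, [1, Theorem 3.3] requires $\tilde\rho\to0$, whereas we need only $\tilde\rho\,\omega\to0$. For $p$-regular losses, part 3 also contains [1, Theorem 3.4]. Indeed, the hypotheses of that theorem imply the bound in part 3, condition (5) with its exponent $\beta$, and $\delta_n\lambda_n^{-p}\to0$ for $\delta_n=n^{-\beta/2}$. The last condition already forces $\rho\to0$. The restriction $p\le2$ and the use of $\varphi$-mixing coefficients in that theorem are no longer needed.

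### 3.2 Optimality of the Conditions

**Theorem 3.2.** *Let $p\in[1,\infty)$, $q\in[p,\infty]$, $d\in(0,\infty]$, $\alpha\in(0,1]$ and $\delta_n:=n^{-\alpha/2}$. Let $L(y,t):=(y-t)_+^p$. Let $(\lambda_n)$ be a positive null sequence with*
$$\limsup_{n\to\infty}\frac{\rho(\delta_n,\lambda_n)}{R_n}=\infty,\qquad
R_n:=\begin{cases}\delta_n^{-\kappa-\eta}\ \text{ for some }\eta>0&\text{if }d<\infty,\\ (\log n)^{2+\frac1{2p}+\frac{p-1}q}&\text{if }d=\infty.\end{cases}\tag{6}$$
*Then there are a countable set $X$, a stationary process with marginal $P$ satisfying (5) and $\|Y_1\|_{L_q(\mu)}<\infty$, and an $(L,P)$-rich RKHS of dimension at most $d$, such that $\mathcal R_P^*=0$ and*
$$\mu\bigl(\mathcal R_P(f_{Q_n,\lambda_n})\ge1\bigr)\ge\tfrac1{10}\qquad\text{for infinitely many }n.$$
*For $q=\infty$ all labels equal $1$. For the least squares loss the same conclusion holds whenever $\limsup\delta_n/\lambda_n=\infty$.*

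Condition (6) holds for $\lambda_n\asymp n^{-\gamma}$ with $\gamma>\gamma^*$. Thus $\gamma^*$ is the exact critical exponent. When all labels equal $1$, the cases $p=1$ and $p=2$ are the hinge and the squared hinge loss. With the discrete metric $X$ is Polish and the kernel is continuous, so the examples lie within the setting of [1].

For the hinge loss and arbitrary bounded kernels, the two theorems show that
$$\lambda_n^2n^\alpha(\log n)^4\to\infty\ \text{ is sufficient},\qquad\liminf_n\lambda_n^2n^\alpha(\log n)^5>0\ \text{ is necessary}.$$
We do not close this logarithmic gap. Optimality also refers to the whole class of kernels of dimension at most $d$. A particular kernel, such as the Gaussian, may allow a larger exponent.

## 4 Proofs

### 4.1 Proofs from Subsection 2.2

**Proof of Lemma 2.4.** In the first case, choose $2^{-j}$-nets $N_j\subset\Phi(X)$ with $|N_j|\lesssim2^{jd}$, and put $N_0:=\{0\}$. Let $\pi_J(x)$ be the point of $N_J$ nearest to $\Phi(x)$. Recursively, let $\pi_{j-1}(x)$ be the point of $N_{j-1}$ nearest to $\pi_j(x)$. Ties are broken by a fixed order. Then $\|\pi_j-\pi_{j-1}\|\le2^{1-j}$ and $\|\Phi-\pi_j\|\le2^{1-j}$. Take the level sets of $\pi_j$ as $\mathcal A_j$, and $f_j:=\langle f,\pi_j\rangle$.

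In the second case, the Fourier description of $H$ shows that it embeds continuously into every Sobolev space $W^{s,2}(\mathbb R^d)$. Apply Sobolev's embedding with an integer $s>d/2+1$ on each unit lattice cube $U$. This gives $\sum_U\|f\|_{C^1(U)}^2\lesssim\|f\|^2$. Let $\mathcal A_j$ consist of the dyadic cubes of side $2^{-j}$, and let $f_j$ be the value of $f$ at the lower corner of the cube. On each of the $2^{jd}$ cells inside $U$, both $|f-f_j|$ and $|f_j-f_{j-1}|$ are $O(2^{-j}\|f\|_{C^1(U)})$. Summing over the cells finishes the proof. ∎

### 4.2 Proofs from Subsection 2.3

We use two published results.

*Representer theorem* [10, Theorem 5.8]. Let $L$ be convex with $L(z,t)\le a(z)+c|t|^p$ for some $a\in L_1(P)$. Then $f_{P,\lambda}$ exists uniquely, and there is a measurable $h\in L_1(P)$ with $h(z)\in\partial L(z,f_{P,\lambda}(x))$ for all $z$ and $P(h\Phi)=-2\lambda f_{P,\lambda}$.

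*Grothendieck's inequality* [11, Theorem 1.f.14], applied to an operator $\ell_\infty^N\to L_1$. For integrable real random variables $\zeta_1,\dots,\zeta_N$ and vectors $g_i$ in the unit ball of a Hilbert space,
$$\mathbb E\Bigl\|\sum_i\zeta_ig_i\Bigr\|\le2\max_{s\in\{-1,1\}^N}\mathbb E\Bigl|\sum_is_i\zeta_i\Bigr|.$$

Grothendieck's inequality enters [1] through the mixing coefficients. We apply it directly to the law of large numbers.

**Lemma 4.1.** *Let $G$ be a measurable map from $Z$ into the unit ball of a separable Hilbert space. There is a finite algebra $\mathcal G$, depending only on $G$, $P$ and $\delta$, such that (1) implies $\mathbb E\|(Q-P)G\|\le9\delta$.*

**Proof.** By separability there are a measurable partition $B_0,\dots,B_N$ and vectors $g_i$ in the unit ball such that $P(B_0)\le\delta$ and $\|G-g_i\|\le\delta$ on $B_i$ for $i\ge1$. Let $\mathcal G$ be generated by this partition, and put $G':=\sum_{i\ge1}\mathbf 1_{B_i}g_i$. Grothendieck's inequality with $\zeta_i=(Q-P)(B_i)$ gives $\mathbb E\|(Q-P)G'\|\le4\delta$. Moreover, $\|G-G'\|\le\delta+\mathbf 1_{B_0}$ and $\mathbb EQ(B_0)\le2\delta$, so $\mathbb E(Q+P)\|G-G'\|\le5\delta$. ∎

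The next proof starts from the stability argument of [1], but keeps the convexity remainder which that argument discards. This remainder is small on the sample, and the task is to transfer its smallness to $P$. For $d=\infty$ we combine the tensor power representation of polynomials, used for kernel halfspaces in [12], with one-sided Chebyshev approximation as in [13]. For $d<\infty$ we use a multiscale decomposition of the kind familiar from Wasserstein bounds [14], together with the dyadic device of Rademacher and Menshov.

**Proof of Theorem 2.5.** Implicit constants depend only on $p,q,d,K$. We apply Lemma 4.1 to finitely many maps, none of which depends on $Q$, and let $\mathcal G$ be generated by the resulting algebras. Write
$$f^*:=f_{P,\lambda},\qquad\Delta:=f_{Q,\lambda}-f^*,\qquad M:=\lambda^{-1/2}+\delta^{-1/q},\qquad r:=\tau\rho .$$
Let $\mathcal E\in[0,\infty)$ be the left side of (2) minus the infimum. We may assume $\tau r\omega\le1$. It suffices to show that, outside an event of probability $O(1/\tau)$,
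$$\mathcal E\lesssim\tau r\omega\,(1+\mathcal E).\tag{7}$$
For large $C$, the term containing $\mathcal E$ on the right can then be absorbed on the left.

*Step 1: stability.* By regularity, every subgradient of $L(z,\cdot)$ at $t$ has modulus at most
$$pKA(z,t)^{p-1}\le pK\bigl(A(z,t')+K|t-t'|\bigr)^{p-1},\qquad t'\in\mathbb R.\tag{8}$$
Take $h$ from the representer theorem and put $\xi:=(Q-P)(h\Phi)$. Since $\lambda\|f^*\|^2\le\mathcal R_P(0)\le K^p$, we have $|h|\lesssim(b+\lambda^{-1/2})^{p-1}$.

On $\{b\le KM\}$ this is $O(M^{p-1})$, and Lemma 4.1 applies. On the complement $|h|\lesssim b^{p-1}$. The integral of $b^{p-1}\mathbf 1_{\{b>KM\}}$ under $P$ or $\mathbb EQ$ is $O(M^{p-1-q})=O(\delta M^{p-1})$, and it is zero if $q=\infty$. Hence
$$\mathbb E\|\xi\|\lesssim\delta M^{p-1}=\lambda\rho.\tag{9}$$

Define
$$F(z,u):=L(z,f^*(x)+u),\qquad V(z,u):=F(z,u)-F(z,0)-h(z)u\ge0 .$$
Expand the two regularized risks around $f^*$ and use $P(h\Phi)=-2\lambda f^*$. This gives
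$$\mathcal E=\lambda\|\Delta\|^2+PV(\cdot,\Delta),\qquad\lambda\|\Delta\|^2+QV(\cdot,\Delta)\le\|\xi\|\,\|\Delta\|.\tag{10}$$
By Markov's inequality, $\|\xi\|\le\lambda r$ and $Qb^p\le\tau$ outside an event of probability $O(1/\tau)$. From now on we assume both bounds. With $\hat A(z):=A(z,f_{Q,\lambda}(x))$ we obtain
$$\|\Delta\|\le r,\qquad QV(\cdot,\Delta)\le\lambda r^2,\qquad Q\hat A^p\le\tau,\qquad P\hat A^p\le K^p+\mathcal E.\tag{11}$$

*Step 2: the case $d=\infty$.* Here $\delta\lambda^{-(p+1)/2}\le\rho\le\log^2(1/\delta)$. It follows that $M\lesssim\delta^{-1/p}$, and therefore $\lambda\rho\lesssim\delta^{1/p}$. Let $m:=\lceil\log(1/\delta)/(4p)\rceil$. Then $6^m\le6\delta^{-1/(2p)}$, so that
$$m^{-2}\lesssim\omega,\qquad6^m\delta\lesssim1,\qquad6^mm^2\lambda r\lesssim\tau.\tag{12}$$
By convexity, the set
$$I(z):=\{u\in[-r,r]:V(z,u)\le r/m^2\}$$
is an interval $[-a_{-1}(z),a_1(z)]$. The functions $a_{\pm1}:Z\to[0,r]$ are measurable and do not depend on $Q$. For $\sigma=\pm1$ put
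$$g_\sigma(z):=\frac{\sigma\Delta(x)-a_\sigma(z)}{2r}=\langle\theta_\sigma,\Psi_\sigma(z)\rangle,$$
where $\theta_\sigma:=(\sigma\Delta/r,-1)/\sqrt2$ and $\Psi_\sigma(z):=(\Phi(x),a_\sigma(z)/r)/\sqrt2$. Both vectors lie in the unit ball of $H\oplus\mathbb R$. If $g_\sigma(z)>0$, then $V(z,\Delta(x))>r/m^2$. By (11), therefore, $Q(g_\sigma>0)\le m^2\lambda r$.

Let $T_m$ be the Chebyshev polynomial, and write $U(s):=T_m(1+2s)=\sum_{i=0}^mc_is^i$. All roots of $U$ are negative. Hence $c_i\ge0$ and $\sum_ic_i=T_m(3)\le6^m$. On $[-1,0]$ we have $|U|\le1$, and on $[0,1]$
$$U(s)=\cosh\bigl(2m\operatorname{arsinh}\sqrt s\bigr)\ge\cosh(m\sqrt s).$$
Thus $(m^2s_+)^p\lesssim1+U(s)$ on $[-1,1]$. Since $g_\sigma^i=\langle\theta_\sigma^{\otimes i},\Psi_\sigma^{\otimes i}\rangle$,
$$PU(g_\sigma)\le1+6^mQ(g_\sigma>0)+\sum_{i=1}^mc_i\bigl\|(Q-P)\Psi_\sigma^{\otimes i}\bigr\|.$$
By Lemma 4.1 and (12), the last sum has bounded expectation. It is therefore at most $\tau$ outside an event of probability $O(1/\tau)$. Using (12) again, we get $P(m^2(g_\sigma)_+)^p\lesssim\tau$. Consequently,
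$$e(z):=\operatorname{dist}(\Delta(x),I(z))=2r\sum_\sigma(g_\sigma(z))_+$$
satisfies $\|e\|_{L_p(P)}\lesssim\tau r\omega\le1$.

Compare $\Delta(x)$ with the nearest point of $I(z)$. By (8),
$$V(z,\Delta(x))\lesssim\frac r{m^2}+\Bigl(A(z,f^*(x))^{p-1}+(\hat A(z)+e(z))^{p-1}\Bigr)e(z).$$
Hölder's inequality, (11) and $PA(\cdot,f^*)^p\le K^p$ now give $PV(\cdot,\Delta)\lesssim\tau r\omega(1+\mathcal E)$. Also $\lambda\|\Delta\|^2\le\lambda r^2\lesssim\tau r\omega$ by (12). Together with (10), this proves (7).

*Step 3: the case $d<\infty$.* Let $J$ be the least integer with $2^{-J}\le\delta^\kappa$. Then
$$1\le J\lesssim\log(1/\delta),\qquad r2^{-J}\le1,\qquad2^{J\max\{p,d/2\}}\lesssim1/\delta.\tag{13}$$
Definition 2.3, applied to $\Delta/r$, gives approximations $\Delta_0=0,\Delta_1,\dots,\Delta_J$ of $\Delta$ with values in $[-2Kr,2Kr]$. Divide this interval into $2^J$ equal parts. Let $\bar F(z,\cdot)$ be the piecewise linear interpolant of $F(z,\cdot)$ on this grid, and let $s_1(z)\le\dots\le s_{2^J}(z)$ be its slopes. These functions do not depend on $Q$. We have $\bar F(z,0)=F(z,0)$, and (8) gives
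$$|F(z,\Delta(x))-\bar F(z,\Delta_J(x))|\lesssim r2^{-J}\hat A(z)^p.\tag{14}$$

Fix $j$ and put $t_j:=2^{J-j}$, so that $r2^{-j}\le t_j$. Suppose that the $i$-th grid interval meets the segment between $\Delta_{j-1}(x)$ and $\Delta_j(x)$. Then all its points are within $O(r2^{-j})$ of $\Delta(x)$, and (8) yields
$$|s_i(z)|\le C_1(\hat A(z)+t_j)^{p-1}$$
for a constant $C_1$. Let $\bar s_i$ be $s_i$ truncated at $\pm S_j$, where $S_j:=C_1(2t_j)^{p-1}$. For the indices $i$ just considered, truncation has an effect only if $\hat A(z)>t_j$. Hence $|s_i(z)-\bar s_i(z)|\lesssim\hat A(z)^p/t_j$.

The increment $\bar F(z,\Delta_j(x))-\bar F(z,\Delta_{j-1}(x))$ is the integral of the slope over a segment of length $O(r2^{-j})$. This segment depends only on the cell of $\mathcal A_j$ containing $x$. Truncating the slopes changes the increment by $O(r2^{-J}\hat A^p)$. The Cauchy–Schwarz inequality over the cells therefore gives
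$$\bigl|(P-Q)\bigl(\bar F(\cdot,\Delta_j)-\bar F(\cdot,\Delta_{j-1})\bigr)\bigr|\lesssim r2^{j(d/2-1)}W_j+r2^{-J}(P+Q)\hat A^p,\tag{15}$$
where
$$W_j^2:=\sum_{E\in\mathcal A_j}\max_i|(Q-P)(\mathbf 1_E\bar s_i)|^2 .$$

To bound $W_j$, put $\bar s_0:=0$. Let $G_j(z)$ be the vector with coordinates $\mathbf 1_E(x)(\bar s_v(z)-\bar s_u(z))$, indexed by the cells $E\in\mathcal A_j$ and the dyadic integer intervals $(u,v]\subset(0,2^J]$. By monotonicity of the slopes, the coordinates on each of the $J+1$ dyadic levels have absolute sum at most $3S_j$. Thus $\|G_j\|\le3S_j\sqrt{J+1}$.

Each $\mathbf 1_E\bar s_i$ is a sum of at most $J+1$ coordinates belonging to $E$. Hence $W_j\le\sqrt{J+1}\,\|(Q-P)G_j\|$, and Lemma 4.1 gives $\mathbb EW_j\lesssim JS_j\delta$. By (13),
$$2^{j(d/2-1)}\,\mathbb EW_j\lesssim J2^{-J}\,2^{(J-j)p+jd/2}\,\delta\lesssim J2^{-J}.$$
Outside an event of probability $O(1/\tau)$ we therefore have $\sum_j2^{j(d/2-1)}W_j\le\tau J^22^{-J}$.

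Finally, minimality of $f_{Q,\lambda}$ gives $\mathcal E\le(P-Q)(F(\cdot,\Delta)-F(\cdot,0))$. Summing (15) over $j$ and using (14) and (11), we find
$$\mathcal E\lesssim r2^{-J}\bigl(\tau J^2+J(\tau+\mathcal E)\bigr).$$
This proves (7).

*Step 4: locally Lipschitz losses.* Let $\Gamma:=\max\{1,|L|_{B_\lambda,1}\}$ and
$$\tilde L(z,t):=\inf_u\bigl(L(z,u)+\Gamma|t-u|\bigr).$$
This loss is convex and $\Gamma$-Lipschitz. It is at most $L$, and equals $L$ for $|t|\le B_\lambda$. All SVM solutions for either loss are bounded by $B_\lambda$, so the solutions and their risks coincide. Apply the case $p=1$, $q=\infty$ to the loss $\tilde L/\Gamma$ with parameter $\lambda/\Gamma$, and multiply (2) by $\Gamma$. ∎

**Deduction of [1, Theorem 2.20].** For $\lambda=1/j$ and $\tau=j^2$, choose $\delta$ with $C\tau^2\tilde\rho\,\omega\le1/j$. By the WLLNE there are increasing $n_j$ such that $Q_n$ satisfies the corresponding condition (1) for all $n\ge n_j$. Put $\lambda_n:=1/j$ for $n_j\le n<n_{j+1}$. By richness, the infimum in (2) tends to $\mathcal R_P^*$, and consistency follows.

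Under the SLLNE, dominated convergence lets us choose $n_j$ so that (1) holds for every random sample size $\hat n\ge n_j$. Let $\hat n$ maximize the risk over $[n_j,n_{j+1})$, and apply the Borel–Cantelli lemma. ∎

**Proof of Theorem 2.6.** Since $P_n\to P$ setwise, the moment bound passes to $P$. Multiplying $\delta_n$ by a constant changes $\rho\omega$ by a bounded factor for large $n$. For each fixed $\tau$, Theorem 2.5 therefore applies for all large $n$. The right side of (2) tends to $\mathcal R_P^*$. Now let $\tau\to\infty$. ∎

**Proof of Proposition 2.7.** Here $V(z,u)=u^2$. The relations (9) and (10) do not use the smallness assumption of Theorem 2.5. From (10),
$$\mathcal E\le\Bigl(1+\frac{\|(Q_n-P)\Phi^{\otimes2}\|}{\lambda_n}\Bigr)\frac{\|\xi\|^2}{\lambda_n}.$$
By Lemma 4.1, the bracket tends to $1$ in probability. By (9) with $p=q=2$,
$$\lambda_n^{-1/2}\,\mathbb E\|\xi\|\lesssim\delta_n/\lambda_n+(\delta_n/\lambda_n)^{1/2}\to0 .$$
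Thus $\mathcal E\to0$ in probability. ∎

### 4.3 Proofs from Subsection 3.1

**Proof of Theorem 3.1.** By (5), uniformly in $B$,
$$\sum_{i,j\le n}\bigl|\operatorname{Cov}(\mathbf 1_B(Z_i),\mathbf 1_B(Z_j))\bigr|\lesssim n^{2-\alpha}.\tag{16}$$
Hence $\mathbb E|Q_n(B)-P_n(B)|\lesssim n^{-\alpha/2}$. With (4), this is the WLLNE with speed $n^{-\alpha/2}$. Moreover,
$$\rho(\delta,\lambda)\,\delta^\kappa\asymp\delta^{1+\kappa}\lambda^{-(p+1)/2}+\delta^{1+\kappa-(p-1)/q}\lambda^{-1}.$$
For $\delta=n^{-\alpha/2}$ and $\lambda=n^{-\gamma}$, this decays polynomially if $\gamma<\gamma^*$ and grows polynomially if $\gamma>\gamma^*$. Part 1 follows.

For part 3, use the same estimates with $P_n$ in place of $P$, together with
$$(1-\varepsilon_n)\mathcal R_P\le\mathcal R_{P_n}\le(1+\varepsilon_n)\mathcal R_P.$$

For part 2, let $N=2^l$ with $l\geq1$, and put $S_n:=n(Q_n-P_n)(B)$. For $n\le2N$, the sum $S_n$ consists of at most $l+2$ sums over dyadic subintervals of $(0,2N]$. By (16), the second moments of the sums on any one dyadic level add up to $O(N^{2-\alpha})$. Therefore
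$$\mathbb E\max_{n\le2N}S_n^2\lesssim l^2N^{2-\alpha}.$$
Let $\hat n\in[N,2N)$ maximize $\mathcal R_P(f_{Q_n,N^{-\gamma}})$. Then $Q_{\hat n}$ satisfies (1), for every algebra, with some $\delta\asymp lN^{-\alpha/2}$. The moment condition holds because $Q_{\hat n}\le2Q_{2N}$. Apply Theorem 2.5 with $\tau=l^2$. The error term tends to zero and the failure probabilities are summable in $l$. The Borel–Cantelli lemma finishes the proof. ∎

### 4.4 Proofs from Subsection 3.2

The main construction hides a direction $w$. The sample avoids the hyperplane $w^\perp$, although the frequency of every fixed event is nearly correct. A few further observations push the SVM towards a function that is badly wrong on $w^\perp$. Distributions with gaps along a hidden direction are a known tool for statistical query lower bounds, see [15].

**Proof of Theorem 3.2.** We work along a subsequence on which the ratio in (6) tends to infinity, and write $\delta=\delta_n$. The letter $c$ denotes positive constants that do not depend on $n$.

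*Step 1: blocks.* A *block* consists of:

- a finite set with labels $y(x)$ and nonzero Euclidean feature vectors $\phi(x)$ of norm at most $2$;
- a number $\Lambda>0$;
- finitely many measures $\nu_w$ on the set, all with the same total mass, which lies in $[1,3]$.

The index $w$ is drawn uniformly, and $\bar\nu$ denotes the average of the $\nu_w$. For a measure $\nu$, let $\theta_\nu$ minimize
$$\Lambda\|\theta\|^2+\sum_x\nu(x)L\bigl(y(x),\langle\theta,\phi(x)\rangle\bigr).\tag{17}$$
For each $w$ we mark $O(\log^2n)$ points, each of $\nu_w$-mass at least $c\delta/\log n$. We call $\nu$ *close to* $\nu_w$ if it vanishes wherever $\nu_w$ does, and $|\nu(x)/\nu_w(x)-1|\le n^{-1/8}$ at the marked points. We construct blocks with the following properties as $n\to\infty$.

- **(B1)** $\operatorname{Var}_w\nu_w(B)\lesssim\delta^2$ for all $B$, and $\|y\|_{L_q(\bar\nu)}\lesssim1$.
- **(B2)** $\lambda_n/\Lambda\to0$. If $d<\infty$, then also $(\lambda_n/\Lambda)^{d/2}\sum_x\|\phi(x)\|^d\to0$.
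- **(B3)** The $\bar\nu$-risk of $\langle\theta_\nu,\phi\rangle$ tends to infinity, uniformly over at least half of the indices $w$ and all $\nu$ close to $\nu_w$.

*Step 2: blocks for $d\le2p$.* Here $\kappa=1/p$. If $\lambda_n\gtrsim\delta^{2/p}$, then $\rho\lesssim\delta^{-1/p}$. Thus (6) forces $\delta\lambda_n^{-p/2}\to\infty$. Choose $M$ with $\delta M^p\to\infty$ and $\lambda_nM^2\to0$, and put $\Lambda:=M^{-2}$.

Take two points $o,o'$ with labels $1$ and features $\phi(o)=1/M$, $\phi(o')=-1$. For $w\in\{0,1\}$ put $\nu_w(o)=1-w\delta$ and $\nu_w(o')=w\delta$, and mark $o$. Properties (B1) and (B2) are immediate.

If $\nu$ is close to $\nu_0$, then $u=\theta_\nu$ minimizes
$$(u/M)^2+\nu(o)(1-u/M)_+^p .\tag{18}$$
The value at $M/2$ is at most $3/4+o(1)$. At the minimizer each summand obeys the same bound, so $cM\le u\le M$. The $\bar\nu$-risk is therefore at least $\delta(cM)^p/2$, which proves (B3).

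With $p=2$, this construction also works for the least squares loss and every $d$. It then uses only $\delta/\lambda_n\to\infty$ along the subsequence.

*Step 3: blocks for $d>2p$.* Let $D$ be the least even integer with $2^{-D}\le\delta^2$. Put $t:=2^{-D/d}$, with $t=1$ if $d=\infty$. Then $D\asymp\log n$ and $t\asymp\delta^\kappa$. Choose $r$ such that
$$trD^{-2-1/(2p)}\to\infty,\qquad r^p\delta\le n^{-c},\qquad\frac{\rho(\delta,\lambda_n)}{rD^{(p-1)/q}}\to\infty.\tag{19}$$
For $d=\infty$, take $D^{2+1/(2p)}$ times a factor that diverges slowly enough. For $d<\infty$, take $r=\delta^{-\kappa'}$ with $\kappa<\kappa'<\min\{1/p,\kappa+\eta\}$. The last ratio in (19) then grows polynomially. Define
$$M:=\max\bigl\{(r/\delta)^{1/(p+1)},(\delta D)^{-1/q}\bigr\},\qquad\Lambda:=\delta M^{p-1}/r .$$
We speak of the *first case* if the first entry attains the maximum, and of the *second case* otherwise. For $q=\infty$ only the first case occurs. We always have $r/M\le n^{-c}$ and $\Lambda\ge M^{-2}$, and in the first case $\Lambda=M^{-2}$. Moreover,
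$$\rho(\delta,\lambda_n)\le\max\{1,\Lambda/\lambda_n\}^{(p+1)/2}\rho(\delta,\Lambda),\qquad\rho(\delta,\Lambda)\lesssim rD^{(p-1)/q}.$$
By (19), therefore, $\Lambda/\lambda_n\to\infty$, and the growth is polynomial if $d<\infty$.

Let $w$ range over $\{-1,1\}^D$, and write $w_I:=\prod_{a\in I}w_a$. Let $\mathcal I$ consist of the empty set and the two-element subsets of $\{1,\dots,D\}$. Take orthonormal vectors $e$ and $e_I$, $I\in\mathcal I$. For $x\in\{-1,1\}^D$ put
$$\psi(x):=(D-2)e_\emptyset+2\sum_{|I|=2}x_Ie_I .$$
Its coordinates satisfy
$$\sum_{I\in\mathcal I}w_I\psi_I(x)=\langle w,x\rangle^2-2,\qquad\|\psi(x)\|_1\le D^2,\qquad\|\psi(x)\|_2\le2D.\tag{20}$$
The block has three kinds of points.

- The point $o$ has feature $e/M$, label $1$ and mass $1$.
- For $I\in\mathcal I$ and $\sigma=\pm1$, the point $(I,\sigma)$ has mass $\delta/D$ if $\sigma=w_I$, and mass $0$ otherwise. In the first case it has feature $\sigma e_I-e$ and label $1$. In the second case it has feature $\sigma e_I$ and label $M$.
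- Each $x\in\{-1,1\}^D$ has feature $t\psi(x)/D$, label $1$ and mass
$$\nu_w(x):=2^{-D}\,\frac{1-\cos(\pi\langle w,x\rangle/4)}{1-2^{-D/2}} .$$

We mark $o$ and the points $(I,w_I)$. Since $e^{\mathrm i\pi w_ax_a/4}=(1+\mathrm iw_ax_a)/\sqrt2$,
$$\cos(\pi\langle w,x\rangle/4)=2^{-D/2}\sum_{I\subset\{1,\dots,D\}}\operatorname{Re}(\mathrm i^{|I|})\,w_Ix_I .$$
Thus every $\nu_w$ gives mass $1$ to the cube, and $\bar\nu$ is uniform there.

For a subset $B$ of the cube, Parseval's identity gives $\operatorname{Var}_w\nu_w(B)\le4\cdot2^{-D}\le4\delta^2$. For a set of points $(I,\sigma)$, orthogonality of the $w_I$ bounds the variance by $|\mathcal I|(\delta/D)^2\le\delta^2$. In the second case the label $M$ has mass at most $\delta D=M^{-q}$. This proves (B1). For $d<\infty$ we have $\sum_x\|\phi(x)\|^d\lesssim D^2+2^Dt^d\lesssim D^2$, and (B2) follows.

To prove (B3), let $\nu$ be close to $\nu_w$. First omit the cube from (17). Write $\theta=ue+\sum_Is_Iw_Ie_I$ and $\pi_I:=\nu(I,w_I)$. The reduced objective is
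$$\Lambda\Bigl(u^2+\sum_Is_I^2\Bigr)+\nu(o)(1-u/M)_+^p+\sum_I\pi_I(v-s_I)_+^p ,$$
where $v=1+u$ in the first case and $v=M$ in the second.

In the first case $\delta DM^p=Dr/M\to0$. The value at $u=M/2$, $s_I=0$ is therefore at most $3/4+o(1)$. The objective dominates (18), so its minimizer satisfies $cM\le u\le M$. Thus $v\asymp M$ in both cases.

Given $v$, the coordinate $s_I$ minimizes $\Lambda s^2+\pi_I(v-s)_+^p$. Hence
$$0\le s_I\le\frac{p\pi_Iv^{p-1}}{2\Lambda}\lesssim\frac rD ,$$
and so $s_I/v=O(n^{-c})$. The first-order condition $2\Lambda s_I=p\pi_I(v-s_I)^{p-1}$ now gives, uniformly in $I$,
$$s_I=\bar s\,(1+O(n^{-c})),\qquad\bar s:=\frac{p\delta v^{p-1}}{2D\Lambda}\asymp\frac rD .$$
By (20), uniformly on the cube,
$$\langle\theta,\phi(x)\rangle=\frac{t\bar s}D\bigl(\langle w,x\rangle^2-2+o(1)\bigr),\qquad\frac{t\bar s}D\asymp\frac{tr}{D^2}\to\infty.\tag{21}$$

The integer $\langle w,x\rangle$ is even, and it is nonzero whenever $\nu(x)>0$. By (21), all omitted terms of (17) vanish at the reduced minimizer. These terms are nonnegative everywhere, so the reduced minimizer is $\theta_\nu$.

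On the other hand, the set $\{x:\langle w,x\rangle=0\}$ has $\bar\nu$-mass $2^{-D}\binom D{D/2}\asymp D^{-1/2}$. By (21), the $\bar\nu$-risk is at least $cD^{-1/2}(tr/D^2)^p$. This tends to infinity by (19), which proves (B3).

*Step 4: the kernel.* We choose sample sizes $n_1<n_2<\dots$ and let $X$ be the disjoint union of the corresponding blocks. Let $\varepsilon_\ell$ be $2^{-\ell}$ divided by the total mass of block $\ell$, and put
$$a_\ell:=\Bigl(\frac{\lambda_{n_\ell}}{\varepsilon_\ell\Lambda_\ell}\Bigr)^{1/2}.$$
We take $n_\ell$ so large that:

- $a_\ell\le1/4$ and, if $d<\infty$, the sum of $\|a_\ell\phi(x)\|^d$ over the block is at most $2^{-\ell}$;
- the risk in (B3) exceeds $2/\varepsilon_\ell$;
- if $n_\ell$ independent observations each have law $\varepsilon_\ell\nu_w$ on the block, then the restriction of $Q_{n_\ell}/\varepsilon_\ell$ is close to $\nu_w$ with probability at least $2/3$.

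The first two requirements can be met by (B2) and (B3). For the third, each marked point has expected count at least $c\varepsilon_\ell\sqrt{n_\ell}/\log n_\ell$. Chebyshev's inequality and a union bound give the failure probability $O(\varepsilon_\ell^{-1}n_\ell^{-1/4}\log^3n_\ell)$.

Place the blocks in mutually orthogonal spaces. Give a point $x$ of block $\ell$ the feature $a_\ell\phi(x)+\zeta_\ell e'_x$, where the $e'_x$ are further orthonormal vectors. The kernel is the inner product of these features. The SVM problem then splits over the blocks.

For $\zeta_\ell=0$ and $n=n_\ell$, the solution on block $\ell$ is $\langle\theta_\nu,\phi\rangle$ with $\nu=Q_n/\varepsilon_\ell$. Only finitely many such $\nu$ occur, and by strong convexity each solution depends continuously on $\zeta_\ell$. We can therefore fix $0<\zeta_\ell\le\min_x\|a_\ell\phi(x)\|$ so small that the risks in (B3) for these $\nu$ still exceed $1/\varepsilon_\ell$.

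All features have norm at most $1$. They are linearly independent within each block, so $H$ contains all finitely supported functions. If $d<\infty$, then $\sum_{x\in X}\|\Phi(x)\|^d<\infty$. Hence only $O(s^{-d})$ features lie outside the ball of radius $s$, and $H$ has dimension at most $d$ by Lemma 2.4.

*Step 5: the process.* For each $\ell$, let $(w_{\ell,i})_{i\ge1}$ be the stationary Markov chain which at each step is resampled uniformly with probability $1/n_\ell$ and otherwise keeps its value. Take these chains independent. Given the chains, draw the $X_i$ independently from $\sum_\ell\varepsilon_\ell\nu_{w_{\ell,i}}$, and put $Y_i:=y(X_i)$.

The process is stationary, and $\|Y_1\|_{L_q(\mu)}<\infty$ by (B1). The restrictions of $y$ to the first $\ell$ blocks belong to $H$, and their risks tend to zero. Thus $\mathcal R_P^*=0$ and $H$ is $(L,P)$-rich.

For $i\ne j$, conditional independence and (B1) give
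$$\alpha(i,j)\lesssim\sum_\ell\varepsilon_\ell^2\,n_\ell^{-\alpha}(1-1/n_\ell)^{|i-j|}.$$
Since $\min\{1,s\}\le s^\alpha$, it follows that
$$\frac1{n^2}\sum_{j<i\le n}\alpha(i,j)\lesssim\sum_\ell\varepsilon_\ell^2\,n_\ell^{-\alpha}\min\{1,n_\ell/n\}\le n^{-\alpha}.$$
This is (5).

Finally, with probability at least $\frac12(1-1/n_\ell)^{n_\ell-1}\ge\frac16$, chain $\ell$ is constant up to time $n_\ell$ with a value covered by (B3). Given the chains, the sample is then close to the corresponding $\nu_w$ with probability at least $2/3$. On this event, block $\ell$ alone contributes at least $1$ to $\mathcal R_P(f_{Q_{n_\ell},\lambda_{n_\ell}})$. The event has probability at least $1/9$ for every $\ell$. ∎

## References

[1] I. Steinwart, D. Hush and C. Scovel. Learning from dependent observations. *J. Multivariate Anal.* 100 (2009), 175–194. Theorem numbers refer to arXiv:0707.0303.

[2] P.-F. Massiani, S. Trimpe and F. Solowjow. On the consistency of kernel methods with dependent observations. ICML 2024. arXiv:2406.06101.

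[3] I. Steinwart and A. Christmann. Fast learning from non-i.i.d. observations. NIPS 2009, 1768–1776.

[4] H. Hang, Y. Feng, I. Steinwart and J. A. K. Suykens. Learning theory estimates with observations from general stationary stochastic processes. arXiv:1605.02887.

[5] M. Mohri and A. Rostamizadeh. Stability bounds for stationary $\varphi$-mixing and $\beta$-mixing processes. *J. Mach. Learn. Res.* 11 (2010), 789–814.

[6] N. Deb and D. Mukherjee. Trade-off between dependence and complexity for nonparametric learning – an empirical process approach. arXiv:2401.08978.

[7] H. Sun and Q. Wu. Regularized least square regression with dependent samples. *Adv. Comput. Math.* 32 (2010), 175–189.

[8] X. Chu and H. Sun. Regularized least square regression with unbounded and dependent sampling. *Abstr. Appl. Anal.* (2013), Article 139318.

[9] H. Köhler. On the connection between $L_p$ and risk consistency and its implications on regularized kernel methods. arXiv:2303.15210.

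[10] I. Steinwart and A. Christmann. *Support Vector Machines.* Springer, 2008.

[11] J. Lindenstrauss and L. Tzafriri. *Classical Banach Spaces II.* Springer, 1979.

[12] S. Shalev-Shwartz, O. Shamir and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.* 40 (2011), 1623–1646.

[13] V. Kanade and J. Thaler. Distribution-independent reliable learning. COLT 2014.

[14] N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162 (2015), 707–738.

[15] I. Diakonikolas and D. M. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. arXiv:2012.09720.
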